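# Fast Label Rates for Almost Every Generalized Linear Markov Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

In a generalized linear Markov decision process (GLMDP), transitions are linear in one feature map and mean rewards follow a generalized linear model in another. Given $n$ reward-labeled and $N$ unlabeled trajectories, the offline guarantee of Zhang et al. (2025) has a reward term of order $H\sqrt{d_r/n}$. We reduce this term to $Hd_r/n$ **for almost every reward parameter**, for arbitrary features and dynamics, with no margin, gap or curvature assumption. The bound holds at every sample size, and its constant is of order $1/\eta$ outside an $\eta$-fraction of the parameters. The earlier rate is retained at every parameter. In linear MDPs, the entire suboptimality is $O(1/n)$ for almost every reward. Lower bounds show that the new reward term is optimal, and that in general GLMDPs the transition term remains of order $(n+N)^{-1/2}$. For typical rewards, unlabeled data therefore improve the exponent of the optimal rate from $1/2$ to $1$.

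## 1 Introduction

Offline reinforcement learning (RL) learns a policy from logged trajectories. Clinical records and recommendation logs store states and actions routinely, but a reward often has to be supplied by an expert. The number of reward labels is then the main cost of learning.

**The GLMDP framework.** Zhang et al. (2025) adapted the linear MDP of Jin et al. (2020) to this setting. At step $h\in[H]$, the reward $y_h$ and the next state satisfy

$$
\mathbb E[y_h\mid x_h=x,a_h=a]=g(\langle\phi_r(x,a),\theta_h^*\rangle),\qquad
\mathbb P_h(\cdot\mid x,a)=\langle\phi_p(x,a),\mu_h(\cdot)\rangle. \tag{1}
$$

The link $g$ and the features $\phi_r\in\mathbb R^{d_r}$ and $\phi_p\in\mathbb R^{d_p}$ are known. Their main offline result (Theorems 1–2 and Corollaries 2–3) bounds the suboptimality of pessimistic value iteration. With coverage constants suppressed, the bound is

$$
\widetilde O\Big(H\sqrt{d_r/n}+H^2(d_p+d_r)/\sqrt{n+N}\Big). \tag{2}
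$$

The exponent $1/2$ cannot be improved uniformly over the model (Jin et al., 2021). The hard instances, however, move closer to a tie between actions as $n$ grows. Existing faster rates restrict near-ties by assumption. This is a real restriction, because with a continuum of states or actions near-ties can occur at every parameter.

**Our algorithms and results.** We show that near-ties are harmless at almost every reward parameter. The optimal value is a convex, Lipschitz function of the reward, so its total curvature is limited. We turn this into a bound that holds at most parameters and at all scales simultaneously. Our algorithm uses an unpenalized reward estimate and is pessimistic only about transitions.

**Contributions.**

- We define a **curvature coefficient** $\mathcal K(\theta)$ and show that the fraction of parameters where it exceeds $u$ is $O(1/u)$, uniformly in the horizon and the dimensions.
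- We prove a **fast label rate** $(1+\mathcal K(\theta^*))Hd_r/n$ for every $n$, without uniform coverage of the transition features. We also reduce the factor $d_p+d_r$ in (2) to $\sqrt{d_p}$.
- For **linear MDPs**, we show that both terms are fast.
- We give **matching lower bounds** for the reward term and, in an explicit coverage regime, for the GLMDP transition term.

Section 2 introduces the curvature coefficient, Section 3 the algorithms, and Section 4 the guarantees. Section 5 concludes. The appendices contain related work (A), pseudocode (B), proofs (C–H) and a relaxation of reward coverage (I).

## 2 Generalized Linear MDP Framework

We consider model (1) with rewards in $[0,1]$. Following Zhang et al. (2025), we normalize so that $\|\phi_r\|,\|\phi_p\|\le1$ and $\int\|\mu_h(x')\|\,dx'\le\sqrt{d_p}$. Vector norms are Euclidean, and $\|v\|_A^2=v^\top Av$. Maxima over actions are assumed to be attained by measurable policies. This holds, for example, when the action set is finite, or compact with features continuous in the action.

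The data are $n+N$ i.i.d. trajectories from a behavior policy $\pi^b$. The rewards $y_h^\tau$ are observed for $\tau\le n$.

**Assumption 1.** For some $L\ge1$, we have $0<\dot g\le L$, and $\dot g$ is $L$-Lipschitz.

Every nonconstant link allowed by Zhang et al. (2025) satisfies this condition.

Fix an initial state $x$. For bounded reward functions $w=(w_h)_{h\le H}$, put

$$
J(\pi,w)=\sum_h\mathbb E_\pi[w_h(x_h,a_h)\mid x_1=x],\qquad
J^*(w)=\sup_\pi J(\pi,w),\qquad
\|w\|_{1,\infty}=\sum_h\|w_h\|_\infty .
$$

The map $J(\pi,\cdot)$ is linear and $J^*$ is convex. Both are 1-Lipschitz in this norm. For $\theta,v\in\mathbb R^{Hd_r}$, define

$$
r_h^\theta=g(\langle\phi_r,\theta_h\rangle),\qquad
(D_\theta v)_h=\dot g(\langle\phi_r,\theta_h\rangle)\langle\phi_r,v_h\rangle .
$$

Assumption 1 gives

$$
\|r^{\theta+v}-r^\theta\|_{1,\infty}\le L\sum_h\|v_h\|,\qquad
\|r^{\theta+v}-r^\theta-D_\theta v\|_{1,\infty}\le\tfrac L2\|v\|^2. \tag{3}
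$$

Write $r^*=r^{\theta^*}$, let $\pi^*$ be an optimal policy, and set $\mathrm{SubOpt}(\pi;x)=J^*(r^*)-J(\pi,r^*)$.

**Definition 1** (Curvature coefficient). With $Z$ standard Gaussian in $\mathbb R^{Hd_r}$, let

$$
\omega(\theta,t)=\mathbb E\,J^*(r^\theta+tD_\theta Z)-J^*(r^\theta),\qquad
\mathcal K(\theta)=\sup_{t>0}\frac{\omega(\theta,t)}{Hd_r\,t^2}.
$$

Jensen's inequality gives $\omega\ge0$. The function $\mathcal K$ depends on the link, the features, the dynamics and $x$. It does not depend on $\pi^b$, $n$ or $N$.

For two examples, take $H=1$ and the identity link. With two actions whose features are $\pm1$, $\mathcal K(\theta)$ is a constant multiple of $1/|\theta|$. If the features fill the unit ball, there is no action gap at any $\theta\neq0$, yet $\mathcal K(\theta)\le1/(2\|\theta\|)$.

A *cell of radius $R$* is a product of $H$ balls of radius $R$ in $\mathbb R^{d_r}$, with arbitrary centers. We write $\nu$ for the uniform probability measure on the cell.

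**Proposition 1** (Large curvature is rare). *Under Assumption 1, for every cell of radius $R$ and all $t,u>0$,*

$$
\int\omega(\theta,t)\,d\nu(\theta)\le\frac{L(1+1/R)}2\,Hd_r\,t^2,\qquad
\nu\{\mathcal K>u\}\le\frac{L(1+1/R)}{2u}.
$$

*In particular, $\mathcal K$ is finite Lebesgue-almost everywhere.*

## 3 Algorithms

### 3.1 Semi-Supervised Learning in GLMDPs

Our first algorithm is Incremental Pessimistic Value Iteration (IPVI). The supervised case is $N=0$.

**Rewards.** Let $G$ be a primitive of $g$, and write $\phi_{r,h}^\tau=\phi_r(x_h^\tau,a_h^\tau)$ and $\phi_{p,h}^\tau=\phi_p(x_h^\tau,a_h^\tau)$. Compute

$$
\widehat\theta_h\in\arg\min_\theta\sum_{\tau\le\lceil n/2\rceil}\big[G(\langle\phi_{r,h}^\tau,\theta\rangle)-y_h^\tau\langle\phi_{r,h}^\tau,\theta\rangle\big],\qquad
\widehat r_h=\mathrm{clip}_{[-1,2]}\,g(\langle\phi_r,\widehat\theta_h\rangle). \tag{4}
$$

Take $\widehat\theta_h=0$ if there is no minimizer. We subtract no reward penalty, because the analysis needs the error of $\widehat r$ to be centered to first order. The planner uses $\bar r=(\widehat r+1)/3\in[0,1]$.

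**Transitions.** From the remaining trajectories, form disjoint batches $I_1,\dots,I_H$ of size $m=\lfloor(N+\lfloor n/2\rfloor)/H\rfloor$. For a confidence parameter $\xi\in(0,1)$, set $\alpha=3\sqrt{d_p+\log(2H/\xi)}$ and

$$
\Lambda_{h,k}=\frac1HI+\sum_{\tau\in I_k}\phi_{p,h}^\tau(\phi_{p,h}^\tau)^\top,\qquad
\Omega_{h,k}=\sum_{j\le k}\Lambda_{h,j}^{-1},\qquad
\Gamma_h^k=\alpha\|\phi_p\|_{\Omega_{h,k}}.
$$

Start from $\beta_h^0=0$ and $Q_h^0=V_h^0=V_h^{-1}=0$, with $V_{H+1}^k=0$ for all $k$. For $k=1,\dots,H$ and every $h$, update

$$
\begin{aligned}
\beta_h^k&=\beta_h^{k-1}+\Lambda_{h,k}^{-1}\sum_{\tau\in I_k}\phi_{p,h}^\tau\,(V_{h+1}^{k-1}-V_{h+1}^{k-2})(x_{h+1}^\tau),\\
Q_h^k&=\max\{Q_h^{k-1},\ \bar r_h+\langle\phi_p,\beta_h^k\rangle-\Gamma_h^k\},\\
V_h^k&=\min\{\max_aQ_h^k(\cdot,a),\ V_h^{k-1}+1\}.
\end{aligned}\tag{5}
$$

The output $\widehat\pi_h$ is greedy for $Q_h^H$. We write $\Gamma_h=\Gamma_h^H$.

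Recursion (5) adapts the truncated, recursively variance-reduced value iteration that Jin et al. (2024) developed for tabular MDPs with a simulator. Each regression target is independent of its batch, so we never cover a class of value functions. That covering argument is the source of the factor $d_p+d_r$ in (2).

### 3.2 The Linear Case

Suppose that $g$ is the identity and $\phi_r=\phi_p=\phi\in\mathbb R^d$. Here we also analyze plain least-squares value iteration (LSVI). Starting from $\widehat V_{H+1}=0$, it computes two ordinary least-squares fits at each step:

- $\widehat\theta_h$, from the rewards in the $n$ labeled trajectories;
- $\widehat\beta_h$, from the targets $\widehat V_{h+1}(x_{h+1}^\tau)$ in all $n+N$ trajectories.

It sets $\widehat Q_h=\langle\phi,\widehat\theta_h+\widehat\beta_h\rangle$ and $\widehat V_h=\max_a\widehat Q_h(\cdot,a)$, and acts greedily.

## 4 Theoretical Analysis

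### 4.1 Upper Bounds

Let $\Sigma_h=\mathbb E_{\pi^b}[\phi_r\phi_r^\top]$ and $\Lambda_h=\mathbb E_{\pi^b}[\phi_p\phi_p^\top]$, with the features evaluated at step $h$. Let $\widehat\Lambda_h=\sum_{\tau\le n+N}\phi_{p,h}^\tau(\phi_{p,h}^\tau)^\top$.

**Assumption 2.** $\lambda_{\min}(\Sigma_h)\ge\rho_r>0$ for every $h$.

Assumption 2 of Zhang et al. (2025), with constant $\rho$, implies this condition with $\rho_r=\rho/L$.

Throughout, $c$ denotes a positive absolute constant. The letter $C$ denotes a constant that depends only on $L$ and $\kappa=\min_{|u|\le B+1}\dot g(u)$, where $B\ge\max_h\|\theta_h^*\|$. The algorithms need neither $B$, $\rho_r$ nor $\mathcal K$.

**Theorem 1** (Suboptimality for IPVI). *Let Assumptions 1–2 hold, and put $\varepsilon_r=d_r\log(2/\xi)/(n\rho_r)$. For all $n\ge1$ and $N\ge0$, with probability at least $1-\xi$,*

$$
\mathrm{SubOpt}(\widehat\pi;x)\le
CH\min\Big\{\sqrt{\varepsilon_r},\ \big(1+\mathcal K(\theta^*)\big)\varepsilon_r\Big\}
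+12\sum_{h=1}^H\mathbb E_{\pi^*}[\Gamma_h(x_h,a_h)\mid x_1=x].
$$

*If the nonzero eigenvalues of every $\Lambda_h$ are at least $\rho_p$ and $m\rho_p\ge8\log(2d_pH^2/\xi)$, then with probability at least $1-\xi$,*

$$
\Gamma_h\le12H\sqrt{d_p+\log(2H/\xi)}\;\|\phi_p\|_{(\widehat\Lambda_h+I)^{-1}}\quad\text{for all }h. \tag{6}
$$

By Proposition 1, the reward term is $O(1/n)$ for almost every $\theta^*$. The transition term involves coverage only along $\pi^*$.

**Corollary 1.** *Suppose also that $\lambda_{\min}(\Lambda_h)\ge\rho_p$ for every $h$. Fix a cell of radius $R\le1$, and put*

$$
\varepsilon_p=H^2\sqrt{\frac{d_p+\log(2H/\xi)}{(n+N)\rho_p}}.
$$

*(a) For $\eta\in(0,1)$, the set $\{\mathcal K\le L/(\eta R)\}$ has $\nu$-measure at least $1-\eta$. If it contains $\theta^*$, then with probability at least $1-2\xi$,*

$$
\mathrm{SubOpt}(\widehat\pi;x)\le\frac{C}{\eta R}\cdot\frac{Hd_r\log(2/\xi)}{n\rho_r}+c\,\varepsilon_p .
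$$

*(b) Take $\xi=1/(n+N+1)$. If the assumptions hold with the same constants at every $\theta^*$ in the cell, then*

$$
\int\mathbb E\,\mathrm{SubOpt}(\widehat\pi;x)\,d\nu(\theta^*)\le\frac{CHd_r}{Rn\rho_r}+c\,\varepsilon_p .
$$

*(c) With the same $\xi$, every fixed instance satisfies $\mathbb E\,\mathrm{SubOpt}(\widehat\pi;x)\le o(n^{-1/2})+c\,\varepsilon_p$ as $n\to\infty$, even if $\mathcal K(\theta^*)=\infty$.*

The set in (a) is the same for all sample sizes and behavior policies. In particular, the behavior policy may depend on $\theta^*$, as it would for an informed clinician.

**Comparison with existing work.** The first branch of the minimum in Theorem 1 matches the reward term of (2), without the requirement that $n$ be sufficiently large. The second branch squares the error per step. With enough unlabeled data, the number of labeled trajectories needed for accuracy $\epsilon$ therefore falls from order $H^2d_r/(\rho_r\epsilon^2)$ to order $Hd_r/(\rho_r\epsilon)$ at typical parameters.

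Inequality (6) replaces the multiplier $H(d_p+d_r)$ of Zhang et al. (2025) by $H\sqrt{d_p}$. Xiong et al. (2023) obtained the latter multiplier for linear MDPs under uniform coverage, so the main novelty of Theorem 1 is its reward term.

**Theorem 2** (Suboptimality for LSVI). *Consider a linear MDP in which $\lambda_{\min}(\Lambda_h)\ge\rho$ for every $h$. For all $n\ge1$ and $N\ge0$, with probability at least $1-\xi$, LSVI satisfies*

$$
\mathrm{SubOpt}(\widehat\pi;x)\le c\,\big(1+\mathcal K(\theta^*)\big)\,\frac{Hd\log(2H/\xi)}{\rho}\Big(\frac1n+\frac{H^2}{n+N}\Big).
$$

**Comparison with existing fast rates.** The minimax analyses of linear MDPs give rate $n^{-1/2}$ (Zanette et al., 2021; Yin et al., 2022; Xiong et al., 2023). Rates of order $1/n$ have been proved under a margin condition (Hu et al., 2021), a minimum gap (Nguyen-Tang et al., 2023), or stability and curvature conditions (Duan and Wainwright, 2024). Finiteness of $\mathcal K$ is also a regularity property, but Proposition 1 proves it and bounds its constant. For every feature map and all dynamics with full coverage, LSVI thus has rate $1/n$ at almost every reward.

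### 4.2 Lower Bounds

We now use Bernoulli rewards and the logistic link. An *environment* specifies everything except $\theta^*$, including $\pi^b$ and $x$. Let $\mathfrak M$ be the class of environments with $\lambda_{\min}(\Sigma_h)\ge\rho_r$ and $\lambda_{\min}(\Lambda_h)\ge\rho_p$ for every $h$. Cells are centered at the origin.

**Theorem 3** (Lower bounds).

*(a) Let $d_r\ge2$, $\rho_r\le1/d_r$, $\rho_p\le1/d_p$ and $R\le1$. There is one environment in $\mathfrak M$ such that, for all $n$, $N$ and every algorithm, the set of $\theta^*$ with*

$$
\mathbb E\,\mathrm{SubOpt}(\widehat\pi;x)\ge cH\min\Big\{R,\frac{d_r}{Rn\rho_r}\Big\}
$$

*has $\nu$-measure at least $1/7$.*

*(b) Let $H\ge2$, $d_p\ge64$, $\rho_r\le1/(3d_r)$, $\rho_p\le1/(24Hd_p)$ and $R=1$. For all $n$, $N$ and every algorithm, even one that is told $\theta^*$, some environment in $\mathfrak M$ satisfies*

$$
\int\mathbb E\,\mathrm{SubOpt}(\widehat\pi;x)\,d\nu(\theta^*)\ge c\min\Big\{H,\ H^2\sqrt{\frac{d_p}{(n+N)\rho_p}}\Big\}.
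$$

In (a), the parameters at which the bound holds for infinitely many $n$ also have measure at least $1/7$. Hence no algorithm achieves $o(1/n)$ almost everywhere.

**Corollary 2.** *Under the conditions of both parts of Theorem 3,*

$$
\inf_{\widehat\pi}\ \sup_{\mathfrak M}\int\mathbb E\,\mathrm{SubOpt}(\widehat\pi;x)\,d\nu(\theta^*)
\asymp\min\Big\{H,\ \frac{Hd_r}{n\rho_r}+H^2\sqrt{\frac{d_p}{(n+N)\rho_p}}\Big\},
$$

*up to absolute constants and the replacement of $d_p$ by $d_p+\log(H(n+N))$ in the upper bound.*

With the other parameters fixed, this risk is at least of order $n^{-1/2}$ when $N=0$. It is of order $1/n$ when $N\ge n^2\log n$. In (2), by contrast, unlabeled data change only the dimension and horizon factors.

## 5 Discussion and Conclusion

For almost every reward parameter, the label cost of offline learning in a GLMDP is linear in the inverse accuracy. A transition error acts like a reward perturbation in the span of $\phi_p$. In a linear MDP such a perturbation stays within the reward model, so a typical reward protects against it too. With separate feature maps this protection can fail, as Theorem 3(b) shows.

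Assumption 2 can be weakened to coverage of the reward features that $\pi^*$ uses (Appendix I).

Three limitations remain. First, special parameters, such as an exactly zero treatment effect, may have $\mathcal K=\infty$. For them we obtain only the square-root bound and Corollary 1(c). Second, $C$ depends on $1/\kappa$, which grows exponentially in $B$ for the logistic link. Third, the planner does not use variances, and we prove its horizon dependence optimal only when $\rho_p\le1/(24Hd_p)$.

## A Related Works

Jin et al. (2021) introduced pessimistic value iteration for linear MDPs. Zanette et al. (2021), Yin et al. (2022) and Xiong et al. (2023) sharpened the dimension and horizon factors of offline learning in this model. Xi and Xie (2026) study worst-case horizon dependence under general function approximation. Reward-free trajectories were analyzed by Hu et al. (2023) and Zhang et al. (2025). The revised version of the latter paper, which introduces GRASP-MDP, retains rate (2).

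Section 4 discusses fast rates under regularity assumptions. In one-step problems, Komiyama et al. (2024) obtain Bayesian simple regret of order $1/n$ with finitely many arms, a precursor of Corollary 1(b). Luedtke and Chambaz (2020) obtain regret of smaller order than $n^{-1/2}$ in policy learning, a precursor of Corollary 1(c).

Generic objectives are known to be well behaved in optimization (Beier and Vöcking, 2006; Drusvyatskiy et al., 2016). The almost-everywhere finiteness of $\mathcal K$, without a quantitative bound, also follows from Alexandrov's theorem on second derivatives of convex functions. Gaussian smoothing controls curvature in online learning (Abernethy et al., 2014). Stein and Strömberg (1983) used the maximal ergodic theorem to control maximal functions in high dimension.

## B Algorithm Pseudocode

**Algorithm B.1** Incremental Pessimistic Value Iteration (IPVI)

1. Input: $n$ labeled trajectories, $N$ unlabeled trajectories, and $\xi$.
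2. Compute $\widehat r$ by (4), and set $\bar r=(\widehat r+1)/3$.
3. Form $I_1,\dots,I_H$ from the trajectories not used in step 2.
4. For $k=1,\dots,H$, apply (5) at every step $h$ using batch $I_k$.
5. Output: $\widehat\pi_h(\cdot)\in\arg\max_aQ_h^H(\cdot,a)$ for $h\in[H]$.

## C Proof of Proposition 1

We use two classical results.

*Maximal ergodic inequality* (Hopf, 1954). If a Markov kernel $T$ has invariant probability $\nu$ and $0\le a\in L^1(\nu)$, then for $u>0$,

$$
\nu\Big\{\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}T^ja>u\Big\}\le\frac1u\int a\,d\nu .
$$

*Reflected Brownian motion* (Tanaka, 1979; Bass and Hsu, 1991). In a closed ball with center $o$ and radius $R$, there is a Markov process

$$
X_s=X_0+W_s-\int_0^s\frac{X_{s'}-o}{R}\,d\ell_{s'} .
$$

Here $W$ is standard Brownian motion, and $\ell$ is a continuous nondecreasing additive functional that grows only on the boundary. The uniform distribution is invariant.

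*Proof.* Run independent copies of this process in the $H$ balls of the cell, with boundary terms $\ell_{h,s}$. In each ball, Itô's formula gives

$$
\mathbb E\|X_{h,s}-o_h\|^2=\mathbb E\|X_{h,0}-o_h\|^2+d_rs-2R\,\mathbb E\ell_{h,s}.
$$

Thus $\mathbb E\ell_{h,s}$ is finite from every starting point. It equals $d_rs/(2R)$ when $X_0\sim\nu$.

Let $F(\theta)=J^*(r^\theta)$, and define

$$
a_s(\theta)=\mathbb E\Big[F(X_s)-F(X_0)+L\sum_h\ell_{h,s}\ \Big|\ X_0=\theta\Big]+\frac L2Hd_rs .
$$

The first inequality in (3) gives $F(\theta+W_s)\le F(X_s)+L\sum_h\ell_{h,s}$. The second gives

$$
\omega(\theta,\sqrt s)\le\mathbb EF(\theta+W_s)-F(\theta)+\frac L2Hd_rs .
$$

Combining these bounds and using stationarity, we obtain

$$
0\le\omega(\theta,\sqrt s)\le a_s(\theta),\qquad
\int a_s\,d\nu=\frac{L(1+1/R)}2Hd_rs .
$$

This proves the first claim.

Let $T$ be the time-$s$ kernel of $X$. Additivity and the Markov property give $a_{ks}=\sum_{j<k}T^ja_s$. The maximal ergodic inequality therefore yields

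$$
\nu\Big\{\sup_{k\ge1}\frac{\omega(\theta,\sqrt{ks})}{Hd_r\,ks}>u\Big\}\le\frac{L(1+1/R)}{2u}.
$$

Take $s=2^{-j}$ and let $j\to\infty$. These sets increase. Their union is $\{\mathcal K>u\}$, because $\omega(\theta,\cdot)$ is continuous. This proves the second claim. The last claim follows by covering $\mathbb R^{Hd_r}$ with countably many cells. $\square$

## D Proof of Theorem 1

*Proof.* Write $D=D_{\theta^*}$, and define

$$
\delta(w)=J(\pi^*,w)-J(\widehat\pi,w),\qquad
f(v)=J^*(r^*+Dv)-J(\pi^*,r^*+Dv).
$$

The function $f$ is deterministic, nonnegative, convex and Lipschitz. It satisfies $f(0)=0$ and $\mathbb Ef(tZ)=\omega(\theta^*,t)$.

The functional $\delta$ is linear, and $|\delta(w)|\le2\|w\|_{1,\infty}$. Hence, for every vector $\zeta$ and every reward function $\widehat r$,

$$
\begin{aligned}
\mathrm{SubOpt}(\widehat\pi;x)=\delta(r^*)&=2\delta(r^*+D\zeta)-\delta(r^*+2D\zeta)\\
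&\le2\delta(\widehat r)+4\|\widehat r-r^*-D\zeta\|_{1,\infty}+f(2\zeta).
\end{aligned}\tag{7}
$$

Take $\zeta$, $t$ and $U$ from Lemma H.4. Apply Lemma H.2 to $f(2\,\cdot)$ and to $\exp(f(2\,\cdot)/b)$ for $b>0$, and then apply Lemma H.3. This gives

$$
\mathbb Ef(2\zeta)\le\omega(\theta^*,4t),\qquad
\|f(2\zeta)\|_{\psi_1}\le\|f(4tZ)\|_{\psi_1}\le C\mathcal K(\theta^*)\frac{Hd_r}{n\rho_r}. \tag{8}
$$

By (8) and Lemmas H.4 and H.5, each of the following holds with probability at least $1-\xi/3$:

$$
f(2\zeta)\le C\mathcal K(\theta^*)H\varepsilon_r,\qquad
U\le CH\varepsilon_r,\qquad
\delta(\widehat r)\le6\sum_h\mathbb E_{\pi^*}\Gamma_h .
$$

Substituting into (7) proves the second branch of the minimum. On the same event, the first branch follows from

$$
\delta(r^*)\le\delta(\widehat r)+2\|\widehat r-r^*\|_{1,\infty}\le\delta(\widehat r)+C\sqrt{HU}.
$$

To prove (6), note that $n+N\le2H(m+1)\le4Hm$. By Lemma H.1, with probability at least $1-\xi$, for all $h$ and $k$,

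$$
\Lambda_{h,k}\succeq\frac m2\Lambda_h+\frac1HI,\qquad
\widehat\Lambda_h\preceq8Hm\Lambda_h. \tag{9}
$$

Hence $\Lambda_{h,k}\succeq(\widehat\Lambda_h+I)/(16H)$, and so $\Omega_{h,H}\preceq16H^2(\widehat\Lambda_h+I)^{-1}$. $\square$

## E Proof of Corollary 1

*Proof.* Let $E_p=J^*(\widehat r)-J(\widehat\pi,\widehat r)$, so that $\delta(\widehat r)\le E_p\le3H$.

Suppose first that $m\rho_p\ge8\log(2d_pH^2/\xi)$. On (9), we have $\Omega_{h,H}\preceq8H^2I/((n+N)\rho_p)$. On the event of Lemma H.5, it follows that $E_p\le c\,\varepsilon_p$.

Otherwise, $(n+N)\rho_p\le2H(m\rho_p+1)\le cH(d_p+\log(2H/\xi))$, and $E_p\le3H\le c\,\varepsilon_p$ holds deterministically. In both cases, the choice $\xi=1/(n+N+1)$ gives $\mathbb EE_p\le c\,\varepsilon_p$.

Part (a) follows from the proof of Theorem 1 and from Proposition 1 with $u=L/(\eta R)$.

For (b), equations (7) and (8) and Lemma H.4 give

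$$
\mathbb E\,\mathrm{SubOpt}(\widehat\pi;x)\le c\,\varepsilon_p+\frac{CHd_r}{n\rho_r}+\omega(\theta^*,4t).
$$

Integrate over $\theta^*$ and use the first claim of Proposition 1.

For (c), the policy $\widehat\pi$ is $(E_p+CU)$-optimal for $r^*+D\zeta$. This means that $\delta(r^*+D\zeta)\le E_p+CU-f(\zeta)$. The identity in (7) now gives

$$
\mathrm{SubOpt}(\widehat\pi;x)\le2E_p+CU+f(2\zeta)-2f(\zeta).
$$

A finite convex function on a Euclidean space satisfies $f(v)=f(0)+f'(0;v)+o(\|v\|)$, and its directional derivative is positively homogeneous. Therefore $f(2v)-2f(v)=o(\|v\|)$ as $v\to0$. Since $f$ is Lipschitz, for each $\gamma>0$ there is a finite $A_\gamma$ such that

$$
f(2v)-2f(v)\le\gamma\|v\|+A_\gamma\|v\|^2\quad\text{for all }v.
$$

Both $\mathbb E\|\zeta\|^2$ and $\mathbb EU$ are $O(1/n)$. As $\gamma$ is arbitrary, (c) follows. $\square$

## F Proof of Theorem 2

*Proof.* Put $M=n+N$, $\iota=d\log(2H/\xi)$ and $s^2=\rho^{-1}(1/n+H^2/M)$. Since the suboptimality is at most $H$, we may assume that $\iota s^2\le c_0$ for a small absolute constant $c_0$.

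Let $\mathcal E_h$ be the event that the labeled and full Gram matrices at step $h$ dominate $n\rho I/2$ and $M\rho I/2$, respectively. By Lemma H.1, all these events hold with probability at least $1-\xi/4$. For bounded $V$, define

$$
\Xi_h(V)=\mathbf 1_{\mathcal E_h}\widehat\Lambda_h^{-1}\sum_{\tau\le M}\phi_h^\tau\big[V(x_{h+1}^\tau)-(\mathbb P_hV)(x_h^\tau,a_h^\tau)\big].
$$

Set

$$
\zeta_h=\mathbf 1_{\mathcal E_h}(\widehat\theta_h-\theta_h^*)+\Xi_h(V_{h+1}^*),\qquad
e_h=\Xi_h(\widehat V_{h+1}-V_{h+1}^*),
$$

where $V^*$ and $Q^*$ denote the optimal value functions. On $\bigcap_h\mathcal E_h$, linearity of the transitions gives

$$
\widehat Q_h=\langle\phi,\theta_h^*+\zeta_h+e_h\rangle+\mathbb P_h\widehat V_{h+1}.
$$

Thus $\widehat\pi$ is exactly optimal, under the true dynamics, for $\widehat r=r^{\theta^*+\zeta+e}$. Moreover,

$$
\|\widehat Q_h-Q_h^*\|_\infty\le\sum_{j\ge h}(\|\zeta_j\|+\|e_j\|). \tag{10}
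$$

*The linear part.* Each of the two summands of $\zeta$ satisfies the hypotheses of Lemma H.2 with $t=2s$. For convex $\Psi\ge0$, the inequality $\Psi(v+v')\le\frac12\Psi(2v)+\frac12\Psi(2v')$ then gives $\mathbb E\Psi(\zeta)\le\mathbb E\Psi(8sZ)$. As in (8), we obtain

$$
\|f(2\zeta)\|_{\psi_1}\le c\,\mathcal K(\theta^*)Hds^2,\qquad
\big\|\,\|\zeta_h\|^2\big\|_{\psi_1}\le c\,ds^2.
$$

Hence, with probability at least $1-\xi/2$,

$$
f(2\zeta)\le c\,\mathcal K(\theta^*)H\iota s^2,\qquad
\max_h\|\zeta_h\|\le c_1s\sqrt\iota .
$$

*The remainder.* Put $\Delta=2c_1Hs\sqrt\iota$. Define the norm $|w|=\sup_{x',a}|\langle\phi(x',a),w\rangle|$ and the functions $V_w=\max_a\langle\phi(\cdot,a),w\rangle$. Then $\|V_w-V_{w'}\|_\infty\le|w-w'|$.

Fix $h<H$, write $Q_{h+1}^*=\langle\phi,w^*\rangle$, and condition on the state-action pairs at step $h$. Consider the process

$$
(v,w)\mapsto\langle v,\Xi_h(V_w-V_{w^*})\rangle,\qquad\|v\|\le1,\quad|w-w^*|\le\Delta .
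$$

It vanishes at $v=0$. By Hoeffding's inequality, its increments are sub-Gaussian with respect to the metric $c(M\rho)^{-1/2}(\Delta\|v-v'\|+|w-w'|)$.

For such a process on a set of diameter $b$ in a $2d$-dimensional normed space, Dudley's inequality bounds the supremum by $cb(\sqrt d+y)$ with probability at least $1-2e^{-y^2}$ (Vershynin, 2018, Theorem 8.1.6). So with probability at least $1-\xi/4$, for all $h<H$,

$$
\sup_{|w-w^*|\le\Delta}\|\Xi_h(V_w-V_{w^*})\|\le c\Delta\sqrt{\iota/(M\rho)}\le c_2\iota s^2 .
$$

Choose $c_0$ so small that $c_2\iota s^2\le c_1s\sqrt\iota$. Starting from $e_H=0$, backward induction with (10) gives $\|\widehat Q_h-Q_h^*\|_\infty\le\Delta$ and $\|e_h\|\le c_2\iota s^2$ for every $h$.

Finally, apply (7), using $\delta(\widehat r)\le0$ and $\|\widehat r-r^*-D\zeta\|_{1,\infty}\le c_2H\iota s^2$. $\square$

## G Proof of Theorem 3 and Corollary 2

We use a consequence of Pinsker's inequality. If nonnegative losses satisfy $\ell+\ell'\ge b$ pointwise and $\mathrm{KL}(P\|P')\le1/2$, then

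$$
\mathbb E_P\ell+\mathbb E_{P'}\ell'\ge b\,(1-\mathrm{TV}(P,P'))\ge b/2. \tag{11}
$$

The logistic link satisfies $\dot g\ge1/6$ on $[-1,1]$. The divergence between Bernoulli laws with logits $z$ and $z'$ is at most $(z-z')^2/8$.

*Proof of (a).* Write $d=d_r$. There is a single state. An action is a pair $(u,j)$, with $u$ in the unit ball of $\mathbb R^d$ and $j\in[d_p]$. Set $\phi_r=u$ and $\phi_p=\mathbf e_j$, and let $\mu_h$ put mass $(1,\dots,1)$ on the state.

The behavior policy draws $j$ uniformly and takes $u=\sqrt{d\rho_r}\,\mathbf e_i$ with $i$ uniform. Then $\Sigma_h=\rho_rI$ and $\Lambda_h=I/d_p$, so the environment belongs to $\mathfrak M$.

For $i\le\lfloor d/2\rfloor$, let the subscript $(i)$ select coordinates $2i-1$ and $2i$. If the learned policy plays $u_h$ at step $h$, its loss at that step is at least

$$
\frac16\big(\|\theta_h\|-\langle u_h,\theta_h\rangle\big)\ge\frac16\sum_i\ell_{h,i}(\theta),\qquad
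\ell_{h,i}(\theta)=\frac{\|\theta_h\|}2\Big\|u_{h,(i)}-\frac{\theta_{h,(i)}}{\|\theta_h\|}\Big\|^2 .
$$

Fix $(h,i)$ and put $\psi^2=\min\{1,d/(n\rho_rR^2)\}$. Obtain $\theta'$ from $\theta$ by rotating $\theta_{h,(i)}$ through the fixed angle for which $\|\theta'-\theta\|=\psi\|\theta_{h,(i)}\|$. This map preserves both $\nu$ and $\|\theta_h\|$.

Under $\nu$, the ratio $\|\theta_{h,(i)}\|^2/R^2$ has the $\mathrm{Beta}(1,d/2)$ law. It lies in $[1/(4d),2/d]$ with probability

$$
\Big(1-\frac1{4d}\Big)^{d/2}-\Big(1-\frac2d\Big)^{d/2}\ge\frac78-\frac1e>\frac12 .
$$

For such $\theta$, the divergence between the two data laws is at most $n\rho_r\|\theta-\theta'\|^2/8\le1/4$. In addition,

$$
\ell_{h,i}(\theta)+\ell_{h,i}(\theta')\ge\frac{\|\theta-\theta'\|^2}{4\|\theta_h\|}\ge\frac{\psi^2R}{16d}.
$$

By (11), at least one of $\theta$ and $\theta'$ lies in

$$
A_{h,i}=\{\vartheta:\mathbb E_\vartheta\,\ell_{h,i}(\vartheta)\ge\psi^2R/(64d)\}.
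$$

Hence $\nu(A_{h,i})\ge1/4$. The fraction of pairs $(h,i)$ with $\theta\in A_{h,i}$ therefore has mean at least $1/4$, so it is at least $1/8$ on a set of measure at least $1/7$. On that set, the expected suboptimality is at least $cH\psi^2R$. $\square$

*Proof of (b).* Let $k=d_p-5$ and $M=n+N$. The states are $\mathsf d$, $\mathsf e$, $+$ and $-$, and policies are evaluated from $x=\mathsf d$. An action is a pair $(u,b)$, with $u$ in the unit ball of $\mathbb R^{d_r}$ and $b\in\{0\}\cup\{\pm k^{-1/2}\}^k$. Set $\phi_r=u$ at state $+$ and $\phi_r=0$ elsewhere.

The dynamics are indexed by signs $\sigma_h\in\{\pm1\}^k$. Put

$$
\epsilon=\min\Big\{\frac1{4H\sqrt k},\ \frac1{32\sqrt{M\rho_p}}\Big\}.
$$

- From $\mathsf d$, the process moves to $\pm$ with probability $1/(2H)\pm\epsilon\langle b,\sigma_h\rangle$, and otherwise stays.
- From $\mathsf e$ with $b=0$, it stays.
- From $\mathsf e$ with $b\ne0$, it moves to $\pm$ with probability $1/2\pm\epsilon\langle b,\sigma_h\rangle$.
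- The states $+$ and $-$ are absorbing.

Counting the two absorbing states separately, there are five types of state-action pairs. Let $\phi_p=2^{-1/2}(\mathbf e_{\rm type},b)$, with $b$ replaced by $0$ at the absorbing states. The dynamics are linear in $\phi_p$, and $\int\|\mu_h\|\le\sqrt2(5+2\epsilon\sqrt k)\le8\le\sqrt{d_p}$.

The logged trajectories start uniformly on the four states, and $u$ is drawn uniformly from the sphere. At $\mathsf e$, the behavior policy draws a uniform nonzero $b$ with probability $q=24k\rho_p\le1/H$. In all other cases it takes $b=0$.

At every step, $\mathsf d$ and $\mathsf e$ each have probability at least $\frac14(1-1/H)^{H-1}\ge1/12$. Each absorbing state has probability at least $1/4$. By symmetry of $b$, the matrix $\Lambda_h$ is diagonal, and its entries are at least $q/(24k)=\rho_p$.

To ensure reward coverage, we make one change and also set $\phi_r=u$ at $\mathsf e$. This state is unreachable from $\mathsf d$, so no value from $\mathsf d$ is affected. Now $\Sigma_h\succeq(\frac14+\frac1{12})I/d_r\succeq\rho_rI$, and every environment in the family belongs to $\mathfrak M$.

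Fix $\theta$ in the cell, and let

$$
\gamma_h=V_{h+1}^*(+)-V_{h+1}^*(-)\ge\frac16\sum_{j>h}\|\theta_j\|.
$$

This quantity does not depend on $\sigma$. Every policy started at $\mathsf d$ is still there at step $h$ with probability at least $1/e$. Let $\bar b_h$ be the mean of $b$ under $\widehat\pi_h(\cdot\mid\mathsf d)$. The identity $\mathrm{SubOpt}=\sum_h\mathbb E_{\widehat\pi}[V_h^*-Q_h^*]$ gives

$$
\mathrm{SubOpt}(\widehat\pi;\mathsf d)\ge\frac\epsilon e\sum_h\gamma_h\sum_{i\le k}\big(k^{-1/2}-\bar b_{h,i}\sigma_{h,i}\big).
$$

Flipping $\sigma_{h,i}$ changes the data law only through exits from $\mathsf e$ at step $h$. Their probabilities lie in $[1/4,3/4]$ and change by $2\epsilon/\sqrt k$. The divergence is therefore at most

$$
Mq\cdot\frac{64\epsilon^2}{3k}=512M\rho_p\epsilon^2\le\frac12 .
$$

By (11), each term $k^{-1/2}-\bar b_{h,i}\sigma_{h,i}$ has expectation at least $1/(2\sqrt k)$ when $\sigma$ is uniform. Also $\int\sum_h\gamma_h\,d\nu\ge H^2/48$, because $\int\|\theta_j\|\,d\nu\ge1/2$.

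The risk averaged over $\sigma$ and $\theta$ is thus at least $cH^2\epsilon\sqrt k$. Some $\sigma$ attains at least this average. $\square$

*Proof of Corollary 2.* The upper bound combines Corollary 1(b) with the trivial bound $H$. For the lower bound, integrate Theorem 3(a) with $R=1$, and take the larger of the result and Theorem 3(b). $\square$

## H Technical Lemmas

We use the norm $\|Y\|_{\psi_1}=\inf\{b>0:\mathbb Ee^{|Y|/b}\le2\}$. It satisfies $\mathbb E|Y|\le\|Y\|_{\psi_1}$, and $|Y|\le\|Y\|_{\psi_1}\log(2/\xi)$ with probability at least $1-\xi$. Let $\mathcal F_h$ be generated by all trajectories up to and including their state-action pairs at step $h$.

**Lemma H.1** (Matrix Chernoff bound). *Let $\phi_1,\dots,\phi_m$ be i.i.d. in the unit ball of $\mathbb R^d$. Suppose that the nonzero eigenvalues of their second-moment matrix $\Lambda$ are at least $\rho$. Each of the two inequalities $m\Lambda/2\preceq\sum_i\phi_i\phi_i^\top\preceq2m\Lambda$ fails with probability at most $de^{-m\rho/8}$.*

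*Proof.* Whiten on the range of $\Lambda$ and apply Theorem 5.1.1 of Tropp (2015). $\square$

**Lemma H.2** (Gaussian comparison). *Let $\zeta_h=\sum_\tau\epsilon_h^\tau v_h^\tau$ for $h\in[H]$. Suppose that $\zeta_1,\dots,\zeta_{h-1}$ and the vectors $v_h^\tau$ are $\mathcal F_h$-measurable, with $\sum_\tau v_h^\tau(v_h^\tau)^\top\preceq t^2I$. Suppose that, given $\mathcal F_h$, the $\epsilon_h^\tau\in[-1,1]$ are independent and centered. Then $\mathbb E\Psi(\zeta)\le\mathbb E\Psi(2tZ)$ for every convex $\Psi\ge0$.*

*Proof.* Given a centered $\epsilon\in[-1,1]$, draw a sign that equals $1$ with probability $(1+\epsilon)/2$. Multiply it by $\sqrt{\pi/2}$ times the absolute value of an independent standard normal variable. The result has law $N(0,\pi/2)$ and conditional mean $\epsilon$.

Condition on $\mathcal F_H$ and make this replacement independently for each $\epsilon_H^\tau$. Then add an independent centered Gaussian vector to raise the covariance to $4t^2I$. By Jensen's inequality, neither operation decreases $\mathbb E\Psi$. The last block is now $N(0,4t^2I)$ and independent of the other blocks. Integrating it out preserves convexity, so we can repeat the argument for $h=H-1,\dots,1$. $\square$

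**Lemma H.3** (From means to tails). *Let $f\ge0$ be finite and convex, with $\mathbb Ef(tZ)\le Kt^2$ for all $t>0$. Then $\|f(tZ)\|_{\psi_1}\le cKt^2$ for all $t>0$.*

*Proof.* For $\lambda\ge1$, let $A=\{z:f(\lambda tz)\le4K\lambda^2t^2\}$. This set is closed and convex. By Markov's inequality, its Gaussian measure is at least $3/4$.

Let $\Phi$ be the normal distribution function and $q=\Phi^{-1}(3/4)$. The set $A$ contains the centered ball of radius $q$, since otherwise it would lie in a half-space of measure less than $3/4$. Hence $\lambda A=A+(\lambda-1)A$ contains the $(\lambda-1)q$-neighborhood of $A$.

By Gaussian isoperimetry, the $y$-neighborhood of a set of measure at least $\Phi(q)$ has measure at least $\Phi(q+y)$ (Borell, 1975). Therefore

$$
\Pr\{f(tZ)>4K\lambda^2t^2\}=\Pr\{Z\notin\lambda A\}\le e^{-q^2\lambda^2/2}.
$$

Integrating this tail proves the claim. $\square$

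**Lemma H.4** (Linearization of the reward estimate). *Let Assumptions 1–2 hold, and put $t=2/(\kappa\sqrt{n\rho_r})$. There are a vector $\zeta$ satisfying the hypotheses of Lemma H.2 with this $t$, and a variable $U\ge0$, such that*

$$
\|\widehat r-r^*-D_{\theta^*}\zeta\|_{1,\infty}\le CU,\qquad
\|\widehat r-r^*\|_{1,\infty}\le C\sqrt{HU},\qquad
\|U\|_{\psi_1}\le\frac{CHd_r}{n\rho_r}.
$$

*Proof.* Fix $h$ and write $\phi_\tau=\phi_{r,h}^\tau$. With sums over the reward sample, put

$$
A=\sum\phi_\tau\phi_\tau^\top,\qquad
\widetilde A=\sum\dot g(\langle\phi_\tau,\theta_h^*\rangle)\phi_\tau\phi_\tau^\top,\qquad
S=\sum\big(y_h^\tau-g(\langle\phi_\tau,\theta_h^*\rangle)\big)\phi_\tau .
$$

Let $\mathcal E=\{A\succeq n\rho_rI/4\}\in\mathcal F_h$, and define

$$
\zeta_h=\mathbf 1_{\mathcal E}\widetilde A^{-1}S,\qquad
Y=\mathbf 1_{\mathcal E}\,t\|S\|_{A^{-1}},\qquad
U_h=Y^2+\mathbf 1_{\mathcal E^c}.
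$$

Since $\widetilde A\succeq\kappa A$, we have $\widetilde A^{-1}A\widetilde A^{-1}\preceq t^2I$ on $\mathcal E$. So $\zeta$ satisfies the hypotheses of Lemma H.2, and $\|\zeta_h\|\le Y$.

*The size of $U_h$.* Apply Lemma H.2 to the single block $\mathbf 1_{\mathcal E}A^{-1/2}S$. It gives

$$
\mathbb E\exp\Big(\frac{Y^2}{16d_rt^2}\Big)\le\Big(1-\frac1{2d_r}\Big)^{-d_r/2}\le2 .
$$

Lemma H.1 gives $\Pr(\mathcal E^c)\le d_re^{-n\rho_r/16}$. The norm $\|\mathbf 1_{\mathcal E^c}\|_{\psi_1}=1/\log(1+1/\Pr(\mathcal E^c))$ is therefore at most $32/(n\rho_r)$ when $n\rho_r\ge32d_r$. It is always at most $1/\log2$. In both cases, $\|U_h\|_{\psi_1}\le Cd_r/(n\rho_r)$.

*Case 1: $\mathcal E$ holds and $Y<1/(2L)$.* For $\|v\|\le1$, the loss in (4) at $\theta_h^*+v$ exceeds its value at $\theta_h^*$ by at least

$$
\frac\kappa2\|v\|_A^2-\|S\|_{A^{-1}}\|v\|_A .
$$

This is positive unless $\|v\|_A\le2\|S\|_{A^{-1}}/\kappa$, which forces $\|v\|\le2Y<1$. By convexity, a global minimizer exists, and $v=\widehat\theta_h-\theta_h^*$ satisfies both of these bounds.

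The score equation and Assumption 1 give $\|S-\widetilde Av\|\le\frac L2\|v\|_A^2$. Hence $\|v-\zeta_h\|\le(2L/\kappa)Y^2$. The clipping in (4) is inactive, because $L\|v\|<1$. It follows that

$$
\|\widehat r_h-r_h^*\|_\infty\le2LY,\qquad
\|\widehat r_h-r_h^*-(D_{\theta^*}\zeta)_h\|_\infty\le\frac L2\|v\|^2+L\|v-\zeta_h\|\le CY^2 .
$$

*Case 2: otherwise.* Now $U_h\ge1/(4L^2)$, while $\|\widehat r_h-r_h^*\|_\infty\le2$ and $\|(D_{\theta^*}\zeta)_h\|_\infty\le LY$. The two errors are again at most $C\sqrt{U_h}$ and $CU_h$, respectively.

Set $U=\sum_hU_h$. The claims follow from the triangle and Cauchy–Schwarz inequalities. $\square$

**Lemma H.5** (Planning error). *With probability at least $1-\xi/3$, every policy $\pi$ satisfies*

$$
J(\pi,\widehat r)-J(\widehat\pi,\widehat r)\le6\sum_h\mathbb E_\pi[\Gamma_h(x_h,a_h)\mid x_1=x].
$$

*Proof.* By (5), $Q_h^k$ is nondecreasing in $k$, and $0\le V_h^k-V_h^{k-1}\le1$.

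*Concentration.* Fix $h$ and $k$. Put $\Delta_j=V_{h+1}^{j-1}-V_{h+1}^{j-2}$ and $b_j=\int\Delta_j\,d\mu_h$, so that $\|b_j\|\le\sqrt{d_p}$. Then

$$
\beta_h^k-\sum_{j\le k}b_j=S-\frac1H\sum_{j\le k}\Lambda_{h,j}^{-1}b_j,
$$

where

$$
S=\sum_{j\le k}\Lambda_{h,j}^{-1}\sum_{\tau\in I_j}\phi_{p,h}^\tau\big[\Delta_j(x_{h+1}^\tau)-(\mathbb P_h\Delta_j)(x_h^\tau,a_h^\tau)\big].
$$

Since $\Lambda_{h,j}^{-1}\preceq HI$, Cauchy–Schwarz gives, for every $v$,

$$
\frac1H\Big|\sum_{j\le k}v^\top\Lambda_{h,j}^{-1}b_j\Big|\le\sqrt{d_p}\,\|v\|_{\Omega_{h,k}} .
$$

Condition on the reward sample and on the step-$h$ state-action pairs of all batches. This fixes every $\Lambda_{h,j}$. Now reveal the complete trajectories one at a time, in batch order. The function $\Delta_j$ depends only on the reward sample and on batches before $j$. By independence of the trajectories, $v^\top S$ is a sum of martingale differences. They lie in intervals of lengths $|v^\top\Lambda_{h,j}^{-1}\phi_{p,h}^\tau|$, and the squares of these lengths sum to at most $\|v\|_{\Omega_{h,k}}^2$.

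The Azuma–Hoeffding inequality gives $\Pr\{v^\top S>y\|v\|_{\Omega_{h,k}}\}\le e^{-2y^2}$. Take a union bound over a $1/2$-net of the $\Omega_{h,k}$-unit sphere, which has at most $5^{d_p}$ points, and over $h$ and $k$. With probability at least $1-\xi/3$, for all $h$ and $k$,

$$
\|S\|_{\Omega_{h,k}^{-1}}\le\sqrt{2d_p\log5+2\log(3H^2/\xi)}\le\tfrac23\alpha .
$$

Since $\sqrt{d_p}\le\alpha/3$, on this event

$$
|\langle\phi_p,\beta_h^k\rangle-\mathbb P_hV_{h+1}^{k-1}|\le\Gamma_h^k\le\Gamma_h\quad\text{everywhere}. \tag{12}
$$

*Pessimism.* By (12) and monotonicity, $Q_h^H\le\bar r_h+\mathbb P_hV_{h+1}^H$. Also $V_h^H\le Q_h^H(\cdot,\widehat\pi_h(\cdot))$. Backward induction gives $V_1^H(x)\le J(\widehat\pi,\bar r)$.

*Comparison with $\pi$.* Define

$$
T_h^k(x')=\mathbb E_\pi\Big[\sum_{j=h}^{\min\{h+k-1,H\}}(\bar r_j-2\Gamma_j)(x_j,a_j)\ \Big|\ x_h=x'\Big].
$$

Then $T_h^0=0$ and $T_h^k\le T_h^{k-1}+1$. Suppose that $V^{k-1}\ge T^{k-1}$ at every step. By (12),

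$$
Q_h^k\ge\bar r_h-2\Gamma_h+\mathbb P_hT_{h+1}^{k-1},
$$

so $\max_aQ_h^k\ge T_h^k$. Also $V_h^{k-1}+1\ge T_h^k$. Hence $V^k\ge T^k$, and by induction this holds for all $k$.

In particular, $V_1^H(x)\ge J(\pi,\bar r)-2\sum_h\mathbb E_\pi\Gamma_h$. Combine this with the pessimism bound and use $\widehat r=3\bar r-1$. $\square$

## I Relaxing Assumption 2

Suppose only that the nonzero eigenvalues of each $\Sigma_h$ are at least $\rho_r$, and that $\phi_r(x_h,a_h)\in\mathrm{range}(\Sigma_h)$ almost surely under $\pi^*$. Modify (4) by setting $\widehat r_h=0$ wherever $\phi_r$ lies outside the span of the reward sample at step $h$. Let $\chi_h=\mathbf 1\{\phi_r\in\mathrm{range}(\Sigma_h)\}$, and define $\mathcal K$ with $\chi r^\theta$ and $\chi D_\theta$ in place of $r^\theta$ and $D_\theta$.

**Theorem I.1.** *With these changes and the subspaces $\mathrm{range}(\Sigma_h)$ held fixed, Proposition 1 and Theorem 1 remain valid.*

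*Proof.* Both inequalities in (3) survive multiplication by $\chi$, so the proof of Proposition 1 is unchanged.

We have $\chi r^*\le r^*$, with equality along $\pi^*$. Hence $\pi^*$ is optimal for $\chi r^*$, and $\mathrm{SubOpt}(\widehat\pi;x)\le\delta(\chi r^*)$.

Carry out the proof of Lemma H.4 inside $\mathrm{range}(\Sigma_h)$, with $\theta_h^*$ replaced by its projection. This subspace contains the sampled features almost surely, and it equals their span on $\mathcal E$. The lemma therefore holds for $\chi r^*$ and $\chi D_{\theta^*}$. Lemma H.5 uses only that $\bar r$ takes values in $[0,1]$ and is independent of the batches. The argument of Appendix D now applies to $\chi r^*$. $\square$
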